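# On the Robustness of Barycenters: Optimal Sensitivity to Outliers in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how insensitive to outliers an approximate barycenter can be. Consider $m\ge3$ probability measures on a ball of $\mathbb R^d$ and any rule, efficient or not, that returns an $\varepsilon$-optimal Kullback–Leibler-robust or Wasserstein barycenter. We show that changing a $\delta$ fraction of the mass can move the output by $\widetilde\Omega(\min\{1,\sqrt{d\delta/\varepsilon}\})$ in $W_1$, once $d$ exceeds a polylogarithm of $1/(\varepsilon\delta)$. Iterative Bregman projections attain this rate. Hence contamination of order $\varepsilon/d$, up to a logarithm, can move any accurate barycenter by a constant, and no accurate regularization has a Lipschitz constant polynomial in $d$. For two measures, the dependence on $\delta$ is nearly linear. We deduce that the sup-norm contraction behind the two-measure analysis of the RobustIBP algorithm fails for three measures.

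## 1 Introduction

The Wasserstein barycenter [1] averages probability measures while respecting the geometry of their supports, but it can react strongly to outliers. Le et al. [18] addressed this by allowing each input to be replaced by a nearby measure at a Kullback–Leibler (KL) price. They adapted iterative Bregman projections [3] to the resulting robust barycenter and called the method RobustIBP. Their analysis rests on a sup-norm contraction that they proved only for two measures, and they did not quantify how robust the output is.

This leaves two questions. How far can a few outliers move a barycenter, if we may compute it in any way? And is the step from two measures to three a real change, or an artifact of one proof?

Existing stability results concern particular constructions. Exact barycenters are Hölder stable under regularity assumptions [8]. For entropic transport and barycenters with general inputs, there are Lipschitz estimates whose constants are exponential in the inverse regularization [7, 20], and Hölder estimates with polynomial constants [10, 12]. Other robust objectives have been proposed in [6, 9]. Sensitivity lower bounds that apply to all algorithms are known for discrete optimization problems [13, 14] and for mean estimation [16]. We are not aware of a published bound of this kind for barycenters.

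**Our Contribution:** We answer both questions.

1. **On three or more measures,** the best possible sensitivity of an $\varepsilon$-accurate barycenter to $\delta$-contamination is
$$\widetilde\Theta\big(\min\{1,\sqrt{d\delta/\varepsilon}\}\big)$$
whenever $d$ is at least polylogarithmic in $1/(\varepsilon\delta)$. The lower bound is our main result. It holds for the squared Euclidean cost, for free or fixed support, and for every rule, even at constant accuracy. The rate is the same for every penalty $\tau\in[1,\infty]$, so KL relaxation does not improve the worst case.

2. **On the RobustIBP algorithm,** we show that it attains this rate and runs in $\widetilde{\mathcal O}(mn^2\tau/\varepsilon)$ time on $n$ support points, for every $m$. For $m=2$ its sensitivity is only $\widetilde{\mathcal O}(\delta\sqrt{\tau d/\varepsilon})$. For $m=3$ the sup-norm contraction of [18] fails by a factor larger than every power of $\log n$.

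**Organization:** Section 2 defines the problem. Section 3 presents the lower bound, and Section 4 the matching upper bound and its consequences. Section 5 concludes. Complete proofs are in the supplement.

**Notation:** We write $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, matrix or signed measure, $|\cdot|$ for the Euclidean norm, and $\mathsf H^2(x,y)=\sum_j(\sqrt{x_j}-\sqrt{y_j})^2$. Logarithms and exponentials of vectors are entrywise. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A tilde also hides powers of $\log d$, $\log(1/\varepsilon)$ and $\log(1/\delta)$, and powers of $\log n$ in running times.

## 2 Background on Robust Barycenters

**Robust Barycenter:** Let $\mathcal B=\{x\in\mathbb R^d:|x|\le1/2\}$, so that squared distances lie in $[0,1]$. For probability measures $P,Q$ on $\mathcal B$ and a penalty $\tau\in[1,\infty]$, define as in [18]
$$\mathrm{RSOT}(P,Q)=\inf_{P'}\big\{W_2^2(P',Q)+\tau\,\mathbf{KL}(P'\|P)\big\},\qquad F_{\mathbf P}(Q)=\frac1m\sum_{i=1}^m\mathrm{RSOT}(P_i,Q).$$
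The infimum is over probability measures. For $\tau=\infty$ we require $P'=P$, which gives the Wasserstein barycenter objective.

**Definition 1 ($\varepsilon$-accurate rule).** A rule $\mathcal A$ maps each tuple $\mathbf P=(P_1,\dots,P_m)$ of finitely supported probability measures on $\mathcal B$ to a probability measure on $\mathcal B$. It is *$\varepsilon$-accurate* if $F_{\mathbf P}(\mathcal A(\mathbf P))\le\inf_QF_{\mathbf P}(Q)+\varepsilon$ for all $\mathbf P$.

Given a finite set $\mathcal X\subset\mathcal B$, the rule is *$\varepsilon$-accurate on $\mathcal X$* if this inequality holds when $\mathbf P$ and the competitors $Q$ are restricted to measures on $\mathcal X$.

**Definition 2 (sensitivity).** The sensitivity of $\mathcal A$ is
$$S_{\mathcal A}(\delta)=\sup\Big\{W_1\big(\mathcal A(\mathbf P),\mathcal A(\mathbf P')\big):\ \max_i\|P_i-P_i'\|_1\le\delta\Big\}.$$
For a rule on $\mathcal X$, the supremum is over inputs on $\mathcal X$.

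These definitions cover every regularized barycenter whose bias in the objective is at most $\varepsilon$. They also cover randomized rules: replacing a random output by its mean increases neither the expected objective nor the expected sensitivity, by convexity.

**Exact vs Approximate Barycenters:** An exact minimizer can be unstable simply because two distant measures have nearly the same objective value. An $\varepsilon$-accurate rule is free to interpolate between them. When $\delta\ll\varepsilon$, any two neighboring inputs even have a common accurate answer. A lower bound must therefore come from the impossibility of making these choices consistently over many inputs.

## 3 The Sensitivity of Barycenters of Three or More Measures

**Theorem 1.** *There are absolute constants $c,A>0$ with the following property. Let $m\ge3$, $\tau\in[1,\infty]$, $0<\varepsilon\le c$ and $0<\delta\le1$. Put $L=\log(d/(\varepsilon\delta))$ and assume $d\ge AL^4$. Then every $\varepsilon$-accurate rule satisfies*
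$$S_{\mathcal A}(\delta)\ \ge\ \frac{c}{L^2}\,\min\Big\{1,\sqrt{\frac{d\delta}{\varepsilon}}\Big\}.$$
*If moreover $\delta\ge A\varepsilon L/d$, then $S_{\mathcal A}(\delta)\ge c$. For each of the two bounds there is a set $\mathcal X\subset\mathcal B$ of at most $2^d$ points such that the bound holds for every rule that is $\varepsilon$-accurate on $\mathcal X$.*

*Proof Sketch.* The full proof is in Appendix A. It has four steps.

1. We write a sparse linear system that applies a Hadamard transform to a vector of $M$ signs and then doubles the result repeatedly. We encode it as a three-way table with prescribed two-way margins, adapting the construction of De Loera and Onn [11]. Any table with nearly correct margins must approximately carry out the computation.
2. We take a product of $k$ such tables with independent signs. The KL divergence to a product measure is superadditive, so an error $\varepsilon$ in the product is an average error $\varepsilon/k$ per factor. This is a form of parallel repetition, close to the no-signaling case in [15].
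3. We realize the three margins as measures in dimension $\widetilde{\mathcal O}(k)$, so that an accurate barycenter reveals an accurate table.
4. The output must now correlate with the Hadamard transforms of the signs. Integration by parts on the hypercube shows that a rule with this correlation moves by $\widetilde\Omega(M^{-1/2})$ when one sign is flipped. Related arguments appear for Lipschitz extensions [17] and in learning theory [5].

Flipping one sign changes only about $\delta=\varepsilon/(kM)$ of the mass, which gives the stated rate. ∎

**Remark 1.** Fix $\varepsilon\le c$ and take $\delta=\exp(-\frac12(d/A)^{1/4})$. Theorem 1 shows that every $\varepsilon$-accurate rule has Lipschitz constant at least $\exp(\Omega(d^{1/4}))$. This holds for contamination of the inputs, and therefore also when the inputs are compared in $W_1$.

**Remark 2.** For $m=3$, the proof alters only one of the three inputs. It also suffices to *add* outliers. If $\|P-P'\|_1\le\delta$, then the normalization of $\max(P,P')$ has the form $(1-\delta')P+\delta'O$ with $\delta'\le\delta/2$, and likewise for $P'$. By the triangle inequality, half of the bound holds in Huber's contamination model. Finally, for $\tau<1$ the same proof gives Theorem 1 with $\varepsilon/\tau$ in place of $\varepsilon$.

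## 4 The Sensitivity of RobustIBP

We now work with a fixed support of $n\ge3$ points and arbitrary cost matrices $C_i\in[0,1]^{n\times n}$. For probability vectors $\m\mathbf p=(p_1,\dots,p_m)$ and $q$, the objective is
$$F_{\mathbf p}(q)=\frac1m\sum_{i=1}^m\ \min_{X_i\ge0,\ X_i^\top\mathbf 1=q}\big\{\langle C_i,X_i\rangle+\tau\,\mathbf{KL}(X_i\mathbf 1\|p_i)\big\}.$$

### 4.1 The Algorithm

For $0<\varepsilon\le1/2$, set
$$\tau_*=\min\{\tau,1/\varepsilon\},\qquad \eta=\frac{\varepsilon}{4\log n},\qquad \kappa=\frac{\tau_*}{\eta},\qquad\theta=1-\frac1\kappa,\qquad K_i=e^{-C_i/\eta}.$$
Let $\mathcal D_1$ be the set of tuples $\mathbf X=(X_1,\dots,X_m)$ of probability matrices with a common column marginal. We regularize with the conditional entropy:
$$g_{\mathbf p}(\mathbf X)=\frac1m\sum_i\Big[\langle C_i,X_i\rangle+\tau_*\mathbf{KL}(X_i\mathbf 1\|p_i)+\eta\sum_{j,l}X_{ijl}\log\frac{X_{ijl}}{(X_i\mathbf 1)_j}\Big].\tag{1}$$
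This function is strictly convex where finite, because $\tau_*>\eta$. Let $q(\mathbf p)$ be the column marginal of its minimizer over $\mathcal D_1$. For row potentials $\mathbf u=(u_1,\dots,u_m)$, define
$$\log\bar q(\mathbf u)=\frac1m\sum_i\log\big(K_i^\top e^{u_i/\eta}\big),\qquad v_i(\mathbf u)=\eta\log\bar q(\mathbf u)-\eta\log\big(K_i^\top e^{u_i/\eta}\big),$$
$$\mathcal T(\mathbf u)_i=\eta\log p_i-\theta\eta\log\big(K_ie^{v_i(\mathbf u)/\eta}\big).$$

> **Algorithm 1.** Delete the rows with $p_{ij}=0$ and set $u_i=\eta\log p_i$. Repeat the update $\mathbf u\leftarrow\mathcal T(\mathbf u)$. Return $\bar q(\mathbf u)/\|\bar q(\mathbf u)\|_1$.

One update consists of the two half-steps of RobustIBP [18], run with penalty $\tau_*-\eta$ and inputs $p_i^{1/\theta}$. The number $\theta$ is the contraction factor of that paper.

### 4.2 Sensitivity Analysis

**Theorem 2.** *Let $m\ge2$, and let $\max_i\|p_i-p_i'\|_1\le\delta\le1$.*

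*(a) We have $F_{\mathbf p}(q(\mathbf p))\le\min F_{\mathbf p}+3\varepsilon/8$. Algorithm 1 computes $q(\mathbf p)$ to $\ell_1$ error $\zeta\in(0,1)$ in $\mathcal O(mn^2\kappa\log(\kappa/\zeta))$ operations.*

*(b) We have $\|q(\mathbf p)-q(\mathbf p')\|_1\le2\sqrt{\delta/\eta}+2e\delta$.*

*(c) If $m=2$, then $\|q(\mathbf p)-q(\mathbf p')\|_1\lesssim\delta\sqrt{\kappa\log(2/\delta)}$.*

The proof is in Appendix B. Parts (a) and (b) apply known techniques: relative smoothness [2, 19] and strong convexity of the entropy [10, 12]. For part (c), a change of sign turns the linearized update into a discounted reversible Markov chain. We bound its resolvent by an entropy estimate of the kind used for random walks [4].

Applying Theorem 2 on a net of $\mathcal B$ shows that Theorem 1 is sharp in all three parameters.

**Corollary 1.** *For every $m\ge2$ and $0<\varepsilon\le1/2$ there is an $\varepsilon$-accurate rule with*
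$$S_{\mathcal A}(\delta)\lesssim\sqrt{d\delta\log(1/\varepsilon)/\varepsilon}\qquad\text{for all }\delta\le1.$$
*Hence, under the assumptions of Theorem 1, the infimum over $\varepsilon$-accurate rules is*
$$\inf_{\mathcal A}S_{\mathcal A}(\delta)=\widetilde\Theta\big(\min\{1,\sqrt{d\delta/\varepsilon}\}\big).$$
*For $m=2$ the same rule has $S_{\mathcal A}(\delta)=\widetilde{\mathcal O}(\delta\sqrt{\tau_*d/\varepsilon})$.*

**On $m\ge3$:** Le et al. observed numerically that each update shrinks the sup-norm error by the factor $\theta$ for $m=3$ and $m=10$, and conjectured that geometric convergence persists. Theorem 2(a) gives the complexity that this conjecture was meant to deliver. The stepwise inequality, however, is false for general starting points.

Let $J$ be the Jacobian of $\mathcal T$ at a fixed point, and let $\|J\|_\infty$ be its operator norm for the sup norm.

**Corollary 2.** *For $m=2$ we always have $\|J\|_\infty\le\theta$. For $m=3$, $\tau=1$ and a fixed absolute $\varepsilon$, there are instances with squared Euclidean cost and arbitrarily large $n$ such that*
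$$\sup_{r\ge0}\ \theta^{-r}\|J^r\|_\infty\ \ge\ \exp\big(\Omega(\log^{1/4}n)\big).$$

## 5 Conclusion

We have identified, up to logarithms, the least sensitivity to outliers that an accurate barycenter of three or more measures can have in high dimension. The square-root dependence on the contamination level belongs to the problem itself, and it is absent for two measures.

The lower bound is a worst-case statement, and its inputs have large supports. Three questions remain open: the optimal rate when $d$ is below $\log^4(1/(\varepsilon\delta))$, the optimal dependence on $d$ for two measures, and which assumptions on the inputs restore a linear rate for three.

---

# Supplement to "On the Robustness of Barycenters: Optimal Sensitivity to Outliers in High Dimension"

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and the two corollaries.

## A Three or More Measures: Omitted Proofs

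### A.1 Useful Lemmas

**Lemma 1.** *Let $x,y$ be probability vectors.*

*(a) We have $\mathsf H^2(x,y)\le\min\{\mathbf{KL}(x\|y),\|x-y\|_1\}$ and $\|x-y\|_1^2\le2\,\mathbf{KL}(x\|y)$.*

*(b) We have $\sum_{j:x_j>4y_j}x_j\le4\mathsf H^2(x,y)$. If $x\le8y$, then $\mathbf{KL}(x\|y)\le15\mathsf H^2(x,y)$.*

*(c) If $y=y^1\otimes\dots\otimes y^k$ and $x$ has marginals $x^r$, then $\sum_r\mathbf{KL}(x^r\|y^r)\le\mathbf{KL}(x\|y)$.*

*(d) For reals $a\ge0$ and $0\le b\le7\mu$, we have $\min\{|a-b|,\mu\}^2\le63\mu(\sqrt a-\sqrt b)^2$.*

*Proof.* Part (a) is standard, and part (c) is subadditivity of entropy.

For (b), $x_j>4y_j$ implies $(\sqrt{x_j}-\sqrt{y_j})^2\ge x_j/4$. If $x\le8y$, then
$$\mathbf{KL}(x\|y)\le\sum_j(x_j-y_j)^2/y_j\le(1+\sqrt8)^2\,\mathsf H^2(x,y).$$

For (d), if $a\le28\mu$ then $(\sqrt a+\sqrt b)^2\le63\mu$. Otherwise $(\sqrt a-\sqrt b)^2\ge7\mu$. ∎

**A linear system.** Fix integers $D,R\ge1$ with $2^R\ge D$, and a real $B\ge2$. Put $M=4^D$ and $T=D+R$. Let $W=\mathbf 1\mathbf 1^\top-2I_4$. It has entries $\pm1$, and $W/2$ is orthogonal. Let $W_t=I_4^{\otimes(t-1)}\otimes W\otimes I_4^{\otimes(D-t)}$.

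For $\xi\in\{\pm1\}^M$, consider the following system in $y^0,\dots,y^T\in\mathbb R^M$:
$$y^0=\xi,\qquad 2y^t-W_ty^{t-1}=0\quad(1\le t\le D),\qquad y^t-2y^{t-1}=0\quad(D<t\le T).\tag{2}$$
Its solution has $y^T=2^RU\xi$, where $U=(W/2)^{\otimes D}$ is orthogonal with entries $\pm2^{-D}$.

Give the unknowns of layer $t$ the *capacity* $\mu_t=B\,2^{\max(t-D,0)}$. Call $\xi$ *typical* if the solution satisfies $\|y^t\|_\infty\le\mu_t$ for all $t$. For $t\le D$, each coordinate of $y^t$ is the inner product of $\xi$ with a unit vector. By Hoeffding's inequality, a uniform $\xi$ therefore satisfies
$$\Pr(\xi\text{ is not typical})\le2DMe^{-B^2/2}.\tag{3}$$

**Copies and checks.** Write each scalar equation of (2) as $\sum\pm y_z=b$, listing an unknown twice if its coefficient is $\pm2$. Each equation has at most six terms, and each unknown $z$ has $o_z\in\{1,\dots,6\}$ occurrences.

Create *copies* $(z,j)$ for $j\in\mathbb Z_{2o_z}$. The copy $\alpha=(z,j)$ has intended value $y_\alpha=(-1)^jy_z$, and its capacity $\mu_\alpha$ is that of $z$. A *check* $\beta$ is a set of copies with a type $\mathrm{ty}(\beta)\in\mathbb Z_3=\{1,2,3\}$ and a target $b_\beta$. The checks are as follows.

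- **Type 1:** the pairs $\{(z,2j),(z,2j+1)\}$, with target $0$.
- **Type 2:** the pairs $\{(z,2j+1),(z,2j+2)\}$, with target $0$.
- **Type 3:** assign the $o_z$ type-1 pairs of $z$ to its $o_z$ occurrences. For an equation $\sum\pm y_z=b$, take from each assigned pair the copy whose sign matches the term. These copies form a check with target $b$. The remaining copies of those pairs form a check with target $-b$.

Every copy lies in exactly one check of each type. In every check, the intended values sum to the target.

**The table.** Let $S_1$ be the set of copies, $S_2$ the set of checks, and $S_3=\mathbb Z_3$. For each $\alpha\in\beta$ there are two *cells* in $S_1\times S_2\times S_3$: the positive cell $(\alpha,\beta,\mathrm{ty}(\beta))$ and the negative cell $(\alpha,\beta,\mathrm{ty}(\beta)+1)$.

For a function $Q$ on triples, let $Q_a$ be the margin obtained by summing out coordinate $a$. We prescribe the margins
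$$p_1(\beta,\mathrm{ty}(\beta))=\sum_{\alpha\in\beta}\mu_\alpha+b_\beta,\qquad p_1(\beta,\mathrm{ty}(\beta)+1)=\sum_{\alpha\in\beta}\mu_\alpha-b_\beta,$$
$$p_2(\alpha,s)=2\mu_\alpha\quad(s\in\mathbb Z_3),\qquad p_3(\alpha,\beta)=2\mu_\alpha\quad(\alpha\in\beta).$$
These entries are positive, and all other entries are zero. Only $p_1$ depends on $\xi$.

**Lemma 2.**

*(a) The three margins have the same total $Z$, and $12M\mu_T\le Z\le216M\mu_T$.*

*(b) A triple whose three pairs all have positive prescribed mass is a cell.*

*(c) Flipping one sign of $\xi$ changes $p_1$ by $8$ in $\ell_1$.*

*(d) If $\xi$ is typical, there is a nonnegative table on the cells with margins $p_1,p_2,p_3$.*

*Proof.* Each total equals $6\sum_\alpha\mu_\alpha$. Every unknown has between $2$ and $12$ copies, and $\mu_T\le\sum_t\mu_t\le B(D+2^{R+1})\le3\mu_T$. This gives (a).

Part (b) follows from the supports of $p_1$ and $p_3$. A flip changes two targets by $2$ each, and hence four entries by $2$ each. This gives (c).

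For (d), put $\mu_\alpha+y_\alpha$ on each positive cell and $\mu_\alpha-y_\alpha$ on each negative cell. The margins $p_1$ and $p_3$ are then correct. The entry $(\alpha,s)$ receives $\mu_\alpha+y_\alpha$ from the check of type $s$ and $\mu_\alpha-y_\alpha$ from the check of type $s-1$, so $p_2$ is correct as well. ∎

**Reading the output.** For $z\in\{1,\dots,M\}$, let $\alpha_z$ be copy $0$ of the unknown $y^T_z$, and let $\beta_z$ be its type-1 check. Define a map $\chi$ from triples to $\mathbb R^M$. It equals the $z$-th row of $U$ on the positive cell of $(\alpha_z,\beta_z)$, minus that row on the negative cell, and zero on all remaining triples. Put
$$\gamma=\frac{2^{R+1}M}{Z}\ \ge\ \frac1{108B}.$$

**Lemma 3.** *Let $\xi$ be typical, and let $Q$ be a probability measure on the cells. Put $\Delta=\sum_{a=1}^3\mathbf{KL}(Q_a\|p_a/Z)$. Then*
$$\big|\mathbb E_Q\langle\chi,\xi\rangle-\gamma\big|\lesssim\sqrt{(D2^R+B^2)\,\Delta}.$$

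*Proof.* Let $N=ZQ$. For an entry $o$ of one of the margins, write $N(o)$ and $p(o)$ for its actual and prescribed values, and put $\mathrm{err}(o)=|N(o)-p(o)|$.

For $\alpha\in\beta$, let $N^+$ and $N^-$ be the masses of the two cells, and set
$$\tilde y_{\alpha\beta}=\mu_\alpha\frac{N^+-N^-}{N^++N^-}\in[-\mu_\alpha,\mu_\alpha],$$
with $0/0=0$. Since $N^\pm=\frac{N^++N^-}{2\mu_\alpha}(\mu_\alpha\pm\tilde y_{\alpha\beta})$, we have
$$|N^\pm-(\mu_\alpha\pm\tilde y_{\alpha\beta})|\le\mathrm{err}(\alpha,\beta).\tag{4}$$
If $\beta$ and $\beta'$ are the checks of types $s$ and $s-1$ containing $\alpha$, then (4) and the margin $p_2$ give
$$|\tilde y_{\alpha\beta}-\tilde y_{\alpha\beta'}|\le\mathrm{err}(\alpha,s)+\mathrm{err}(\alpha,\beta)+\mathrm{err}(\alpha,\beta').\tag{5}$$
For every check $\beta$, (4) and the margin $p_1$ give
$$\Big|\sum_{\alpha\in\beta}\tilde y_{\alpha\beta}-b_\beta\Big|\le\mathrm{err}(\beta,\mathrm{ty}(\beta))+\sum_{\alpha\in\beta}\mathrm{err}(\alpha,\beta).\tag{6}$$

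*Residuals.* For an unknown $z$, let $\tilde y_z=\tilde y_{\alpha\beta}$, where $\alpha=(z,0)$ and $\beta$ is its type-1 check. Say that a margin entry *belongs to* $z$ if it has positive prescribed mass and involves a copy of $z$ or a type-1 or type-2 check of $z$.

Apply (5) and (6) along the cycle of at most $12$ copies of $z$. Each $\tilde y_{(z,j)\beta}$ then differs from $(-1)^j\tilde y_z$ by at most a constant times the total error of the entries belonging to $z$.

Let $E$ be a scalar equation of layer $t$, and let $\rho_E$ be its residual at $\tilde y$. Let $\mathcal N(E)$ consist of the entries belonging to its unknowns, together with $(\beta,3)$ for its first type-3 check $\beta$. One more use of (6) gives
$$|\rho_E|\lesssim\sum_{o\in\mathcal N(E)}\mathrm{err}(o).$$
We also have $|\rho_E|\le7\mu_t$, and $p(o)\le7\mu_t$ for $o\in\mathcal N(E)$. The sets $\mathcal N(E)$ have bounded size, and each entry lies in at most six of them. Write $\rho^t\in\mathbb R^M$ for the residuals of layer $t$. Lemma 1(d) and (a) yield
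$$\sum_{t=0}^T\frac{|\rho^t|^2}{\mu_t}\lesssim\sum_o\big(\sqrt{N(o)}-\sqrt{p(o)}\big)^2\le Z\Delta.\tag{7}$$

*Propagation.* The matrices $W_t/2$ are orthogonal, and the capacity doubles in each doubling layer. Hence $|\tilde y^t-y^t|/\mu_t$ increases by at most $|\rho^t|/\mu_t$ at layer $t$. Since $\sum_t1/\mu_t\le(D+2)/B$, Cauchy–Schwarz and (7) give
$$\frac{|\tilde y^T-y^T|}{\mu_T}\lesssim\sqrt{\frac{DZ\Delta}{B}}\lesssim\sqrt{DM2^R\Delta}.\tag{8}$$

*Output.* Typicality gives $\|U\xi\|_\infty\le B$. By (4) and Lemma 1(a),
$$\Big|\mathbb E_Q\langle\chi,\xi\rangle-\frac2Z\langle U\xi,\tilde y^T\rangle\Big|\le\frac{2B}{Z}\sum_z\mathrm{err}(\alpha_z,\beta_z)\le2B\sqrt{2\Delta}.$$
Finally, $\frac2Z\langle U\xi,y^T\rangle=\gamma$, $|U\xi|=\sqrt M$ and $Z\ge12M\mu_T$. By (8), replacing $\tilde y^T$ with $y^T$ costs $\mathcal O(\sqrt{D2^R\Delta})$. ∎

### A.2 From Tables to Euclidean Barycenters

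**Lemma 4.** *There is an absolute constant $A_1\ge1$ with the following property. Let $m\ge3$ and $\varepsilon\le10^{-4}$. Let $D,R,B$ be as above, and let $k$ be an integer such that:*

- *(i) $k$ independent uniform sign vectors are all typical with probability at least $1/2$;*
- *(ii) $k\ge A_1B^2\max\{1,\ \varepsilon(D2^R+B^2)\}$;*
- *(iii) $d\ge A_1k(D+R)$;*
- *(iv) $4^D2^RB\,\delta\ge1$.*

*Then there is a set $\mathcal X\subset\mathcal B$ with $3^k\le|\mathcal X|\le2^d$ such that every rule that is $\varepsilon$-accurate on $\mathcal X$ has $S_{\mathcal A}(\delta)\gtrsim1/(2^DB)$.*

*Proof.* **The points.** Let $d'=\lfloor d/3\rfloor$. A spherical cap $\{x_1\ge1/2\}$ in $\mathbb R^{d'}$ has normalized measure at most $e^{-d'/8}$. A greedy choice therefore gives at least $e^{d'/8}$ unit vectors at pairwise distances at least $1$.

We have $\log|S_a|\lesssim D+R$. By (iii), for each $a$ we can assign distinct vectors $w_{\sigma_a}$ from this family to the labels $\sigma_a\in S_a^k$.

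Split $\{1,\dots,m\}$ into three groups containing fractions $\lambda_1,\lambda_2,\lambda_3\ge1/5$ of the indices. For $\sigma=(\sigma_1,\sigma_2,\sigma_3)$, define points of $\mathcal B$, padded with zeros if necessary, by
$$x_1(\sigma_2,\sigma_3)=\tfrac14(0,w_{\sigma_2},w_{\sigma_3}),\qquad x_2(\sigma_1,\sigma_3)=\tfrac14(w_{\sigma_1},0,w_{\sigma_3}),\qquad x_3(\sigma_1,\sigma_2)=\tfrac14(w_{\sigma_1},w_{\sigma_2},0),$$
$$\bar x(\sigma)=\sum_a\lambda_ax_a=\tfrac14\big((1-\lambda_a)w_{\sigma_a}\big)_{a=1}^3.$$
Let $\mathcal X$ consist of all these points. It has the stated size by (iii). Distinct points $\bar x(\sigma)$ are at distance at least $1/10$.

Take any points $x_1,x_2,x_3$ of the three forms, and put $\bar x=\sum_a\lambda_ax_a$. Call them *consistent* if they come from a single $\sigma$. Each pair has squared distance $1/8$ if the labels in its shared block agree, and at least $3/16$ otherwise. Put $c_0=\frac18\sum_{a<b}\lambda_a\lambda_b$. For every $y$,
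$$\begin{aligned}\sum_a\lambda_a|x_a-y|^2&=\sum_{a<b}\lambda_a\lambda_b|x_a-x_b|^2+|y-\bar x|^2\\&\ge c_0+\tfrac1{400}\mathbf 1[\text{inconsistent}]+|y-\bar x|^2,\end{aligned}\tag{9}$$
with equality in the consistent case.

**The inputs.** Let $\boldsymbol\xi=(\xi^1,\dots,\xi^k)\in\{\pm1\}^{kM}$. Give every index in group $a$ the measure
$$P^{(a)}=\bigotimes_{r=1}^k\frac{p_a(\xi^r)}{Z},$$
placed on $\mathcal X$ by the injective map $x_a$. Let $\nu^{\boldsymbol\xi}$ be the output of $\mathcal A$ on this input. By Lemma 2 and (iv), flipping one sign changes each input by at most $8/Z\le\delta$ in $\ell_1$.

**Decoding the output.** Let $b_\sigma(y)=\min\{1,(2-40|y-\bar x(\sigma)|)_+\}$. These functions are positive on disjoint balls. Any combination of them with coefficients in $[-1,1]$ is therefore $40$-Lipschitz. Thus $Q^{\boldsymbol\xi}(\sigma)=\int b_\sigma\,d\nu^{\boldsymbol\xi}$ defines a sub-probability vector, and
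$$\|Q^{\boldsymbol\xi}-Q^{\boldsymbol\xi'}\|_1\le40\,S_{\mathcal A}(\delta)\quad\text{whenever }\boldsymbol\xi,\boldsymbol\xi'\text{ differ in one sign.}\tag{10}$$

Suppose now that all the $\xi^r$ are typical. Take the product of the normalized tables from Lemma 2(d) and push it forward by $\bar x$. This gives a measure on $\mathcal X$ with objective at most $c_0$. Hence $\nu^{\boldsymbol\xi}$ has objective at most $c_0+\varepsilon$.

Let $P'_a\ll P^{(a)}$ attain $\mathrm{RSOT}(P^{(a)},\nu^{\boldsymbol\xi})$. Glue the three optimal couplings into a random vector $(Y,X_1,X_2,X_3)$ with $Y\sim\nu^{\boldsymbol\xi}$ and $X_a\sim P'_a$. Put $\bar X=\sum_a\lambda_aX_a$. By (9) and $\tau\ge1$,
$$\tfrac1{400}\Pr(\text{inconsistent})+\mathbb E|Y-\bar X|^2+\tfrac15\sum_a\mathbf{KL}(P_a'\|P^{(a)})\le\varepsilon.\tag{11}$$
This is the only use of $\tau$. For $\tau<1$, (11) holds with $\varepsilon/\tau$ on the right.

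Let $\mathcal G$ be the event that the triple is consistent, that $|Y-\bar X|\le1/40$, and that $P'_a(X_a)\le4P^{(a)}(X_a)$ for all $a$. By (11), Markov's inequality and Lemma 1,
$$\Pr(\mathcal G^c)\le2020\,\varepsilon\le1/2.$$
Let $\tilde Q$ be the law of the label $\sigma$ conditional on $\mathcal G$. On $\mathcal G$ we have $b_\sigma(Y)=1$, so
$$Q^{\boldsymbol\xi}\ge\tilde Q/2.\tag{12}$$
The margin $\tilde Q_a$ is the law of $X_a$ given $\mathcal G$. Hence $\tilde Q_a\le8P^{(a)}$ and $\|\tilde Q_a-P'_a\|_1\le2\Pr(\mathcal G^c)$. The triangle inequality for $\mathsf H$ and Lemma 1(a) give $\mathsf H^2(\tilde Q_a,P^{(a)})\lesssim\varepsilon$. Lemma 1(b) then gives
$$\mathbf{KL}(\tilde Q_a\|P^{(a)})\lesssim\varepsilon.\tag{13}$$

**The output correlates with the signs.** Write $\sigma^r\in S_1\times S_2\times S_3$ for the $r$-th factor of $\sigma$, and set
$$\boldsymbol\chi(\sigma)=\frac1k\big(\chi(\sigma^1),\dots,\chi(\sigma^k)\big)\in\mathbb R^{kM},\qquad G=\langle\boldsymbol\chi(\sigma),\boldsymbol\xi\rangle.$$
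Then $\|\boldsymbol\chi(\sigma)\|_\infty\le2^{-D}/k$ and $|\boldsymbol\chi(\sigma)|^2\le1/k$.

Under $\tilde Q$, every $\sigma^r$ is a cell by Lemma 2(b). By (13) and Lemma 1(c), the quantities $\Delta$ of Lemma 3 for the $k$ factors sum to $\mathcal O(\varepsilon)$. Lemma 3, concavity of the square root and (ii) give
$$\mathbb E_{\tilde Q}G\ge\gamma-\mathcal O\Big(\sqrt{(D2^R+B^2)\varepsilon/k}\Big)\ge\gamma/2.$$
Let $f(x)=\min\{1,4x_+/\gamma\}$, so that $xf(x)\ge\max\{0,x-\gamma/4\}$. Take $\boldsymbol\xi$ uniformly at random. By (i) and (12),
$$\Gamma:=\mathbb E_{\boldsymbol\xi}\sum_\sigma Q^{\boldsymbol\xi}(\sigma)\,Gf(G)\ \ge\ \frac12\cdot\frac12\cdot\frac\gamma4=\frac\gamma{16}.\tag{14}$$

**Correlation forces sensitivity.** For each of the $kM$ indices $j$, put
$$\Theta_j(\boldsymbol\xi)=\sum_\sigma Q^{\boldsymbol\xi}(\sigma)\,\boldsymbol\chi_j(\sigma)f(G),$$
and let $\boldsymbol\xi^{(j)}$ be $\boldsymbol\xi$ with sign $j$ flipped. Then
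$$\Gamma=\sum_j\mathbb E\big[\boldsymbol\xi_j\Theta_j(\boldsymbol\xi)\big]\le\frac12\sum_j\mathbb E\big|\Theta_j(\boldsymbol\xi)-\Theta_j(\boldsymbol\xi^{(j)})\big|.$$
The flip changes $G$ by $2|\boldsymbol\chi_j(\sigma)|$. The function $f$ takes values in $[0,1]$ and is $(4/\gamma)$-Lipschitz. Together with (10), this gives
$$\big|\Theta_j(\boldsymbol\xi)-\Theta_j(\boldsymbol\xi^{(j)})\big|\le\frac{2^{-D}}k\cdot40\,S_{\mathcal A}(\delta)+\frac8\gamma\sum_\sigma Q^{\boldsymbol\xi}(\sigma)\,\boldsymbol\chi_j(\sigma)^2.$$
Summing over $j$, we obtain
$$\Gamma\le20\cdot2^DS_{\mathcal A}(\delta)+\frac4{\gamma k}.$$
By (ii) we have $k\ge128/\gamma^2$, so the last term is at most $\gamma/32$. Comparing with (14) gives $S_{\mathcal A}(\delta)\ge\gamma/(640\cdot2^D)$. ∎

### A.3 Detailed Proof of Theorem 1

An $\varepsilon$-accurate rule is $\varepsilon$-accurate on every $\mathcal X$, so it suffices to choose the parameters of Lemma 4. Take $c\le10^{-4}$, which ensures $L\ge9$. Take $A$ large in terms of $A_1$, and let
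$$k=\lfloor d/(4A_1L)\rfloor.$$

**The first bound.** Put $B=4\sqrt L$. Let $R$ be the largest integer with $2^R\le k/(48A_1\varepsilon L^2)$. Since $d\ge AL^4$, we have
$$2^R\gtrsim\frac d{\varepsilon L^3},\qquad 2^R\ge16L=B^2,\qquad k\ge A_1B^2.$$
Let $D$ be the least positive integer satisfying (iv). Then $M\le4/\delta$ and $D,R\le2L$. In particular $2^R\ge D$, and (iii) holds.

Condition (ii) holds because $A_1B^2\varepsilon(D2^R+B^2)\le48A_1\varepsilon L^22^R\le k$. Condition (i) follows from (3), because $2kDMe^{-B^2/2}\le16Le^{-7L}\le1/2$.

By minimality of $D$, we have $2^{-D}\ge\frac12\min\{1,\sqrt{\delta2^RB}\}$. Lemma 4 now gives
$$S_{\mathcal A}(\delta)\gtrsim\min\Big\{\frac1B,\sqrt{\frac{\delta2^R}B}\Big\}\gtrsim\min\Big\{L^{-1/2},\ L^{-7/4}\sqrt{\frac{d\delta}\varepsilon}\Big\}.$$

**The second bound.** Put $D=1$ and $B=2$. Every sign vector is then typical, so (i) holds. Let $R$ be the least positive integer with $2^R\ge1/\delta$. Then (iv) holds, and $R\le2L$ gives (iii).

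Since $2^R+4\le6/\delta$, condition (ii) follows from $k\ge\max\{4A_1,\ 24A_1\varepsilon/\delta\}$. This is true when $d\ge AL^4$ and $\delta\ge A\varepsilon L/d$. Lemma 4 gives $S_{\mathcal A}(\delta)\gtrsim1$. ∎

## B RobustIBP: Omitted Proofs

Inner products and KL divergences of tuples are averaged over $i$. We write $a_i=X_i\mathbf 1$. The matrices with entries
$$\bar X_{ijl}(\mathbf u)=\exp\big((u_{ij}+v_{il}(\mathbf u)-C_{ijl})/\eta\big)$$
all have column sums $\bar q(\mathbf u)$. Let $\mathbf X(\mathbf u)\in\mathcal D_1$ be their normalization. Note that $\sum_iv_i(\mathbf u)=0$.

### B.1 Useful Lemmas

**Lemma 5.** *The map $\mathcal T$ has a fixed point. Every fixed point $\mathbf u^*$ gives the minimizer $\mathbf X^*=\mathbf X(\mathbf u^*)$ of (1), and its row marginals satisfy $a_i^*\le e\,p_i$. For every $\mathbf u$,*
$$\mathbf{KL}\big(\mathbf X^*\|\mathbf X(\mathcal T\mathbf u)\big)\le\theta\,\mathbf{KL}\big(\mathbf X^*\|\mathbf X(\mathbf u)\big).$$

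*Proof.* Up to an additive constant, the gradient of $g_{\mathbf p}$ has entries
$$C_{ijl}+\eta\log X_{ijl}+(\tau_*-\eta)\log a_{ij}-\tau_*\log p_{ij}.\tag{15}$$
Call an array *normal* if it has the form $v_{il}+\text{const}$ with $\sum_iv_i=0$. These are exactly the arrays orthogonal to $\mathcal D_1-\mathcal D_1$. At $\mathbf X=\mathbf X(\mathbf u)$, substitution shows that (15) equals
$$v_{il}(\mathbf u)+\kappa\,(\mathbf u-\mathcal T\mathbf u)_{ij}+\text{const}.\tag{16}$$
So a fixed point gives the minimizer.

Conversely, the minimizer is entrywise positive on the remaining rows, because $x\log x$ has slope $-\infty$ at zero. Hence (15) is normal there. Rescale $\mathbf X^*$ so that the constant vanishes, and put $u_i=\tau_*\log p_i-(\tau_*-\eta)\log a_i$ for the rescaled marginals. The rescaled matrices equal $\bar X_i(\mathbf u)$, and the definition of $u_i$ becomes $\mathcal T\mathbf u=\mathbf u$.

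At a fixed point, $a_i^*$ is proportional to $p_ie^{-\phi_i/\tau_*}$, where $\phi_i=-\eta\log(K_ie^{v_i/\eta})$. Since the costs lie in $[0,1]$, the entries of $\phi_i$ differ by at most $1$. This gives $a_i^*\le e\,p_i$.

Finally, let $\mathbf X=\mathbf X(\mathbf u)$ and $\mathbf X^+=\mathbf X(\mathcal T\mathbf u)$. By (16), the array $\nabla g_{\mathbf p}(\mathbf X)+\tau_*\log(\mathbf X^+/\mathbf X)$ is normal. Therefore
$$\langle\nabla g_{\mathbf p}(\mathbf X),\mathbf X^+-\mathbf X^*\rangle=\tau_*\big[\mathbf{KL}(\mathbf X^*\|\mathbf X)-\mathbf{KL}(\mathbf X^*\|\mathbf X^+)-\mathbf{KL}(\mathbf X^+\|\mathbf X)\big].$$
The Bregman divergence of $g_{\mathbf p}$ is $\eta\mathbf{KL}(\mathbf X'\|\mathbf X)+(\tau_*-\eta)\mathbf{KL}(\mathbf a'\|\mathbf a)$. By data processing, it lies between $\eta$ and $\tau_*$ times $\mathbf{KL}(\mathbf X'\|\mathbf X)$. Using the upper bound at $\mathbf X^+$ and the lower bound at $\mathbf X^*$, we get
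$$0\le g_{\mathbf p}(\mathbf X^+)-g_{\mathbf p}(\mathbf X^*)\le(\tau_*-\eta)\mathbf{KL}(\mathbf X^*\|\mathbf X)-\tau_*\mathbf{KL}(\mathbf X^*\|\mathbf X^+).\qquad∎$$

At the minimizer $\mathbf X$, with column marginal $q$, define the probability measure $\pi(i,j)=a_{ij}/m$. For a function $w$ on pairs $(i,j)$, put
$$(Ew)_{il}=\sum_j\frac{X_{ijl}}{q_l}w_{ij},\qquad(\bar Ew)_l=\frac1m\sum_i(Ew)_{il}.$$

**Lemma 6.** *The Jacobian at a fixed point is*
$$(Jw)_{ij}=\theta\sum_l\frac{X_{ijl}}{a_{ij}}\big[(Ew)_{il}-(\bar Ew)_l\big].\tag{17}$$
*It is self-adjoint on $L^2(\pi)$, with spectrum in $[0,\theta]$. Let $\mathbf p(t)=(1-t)\mathbf p+t\mathbf p'$ for $0<t<1$. Put $h=\dot{\mathbf p}/\mathbf p(t)$ and $w=(I-J)^{-1}h$, where $J$ and $\pi$ are taken at $\mathbf p(t)$. Then*
$$\Big\|\frac d{dt}q(\mathbf p(t))\Big\|_1\le2\sum_lq_l\,|(\bar Ew)_l|,\qquad\|h\|_{L^1(\pi)}\le e\delta,\qquad\|h\|_\infty\le\frac1{t(1-t)}.\tag{18}$$

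*Proof.* In the direction $w$, the derivative of $\eta\log\bar q$ is $\bar Ew$, and that of $v_i$ is $\bar Ew-(Ew)_i$. This gives (17). Hence
$$\langle w',Jw\rangle_\pi=\theta\sum_lq_l\,\mathrm{Cov}_i\big((Ew')_{il},(Ew)_{il}\big),$$
with $i$ uniform. This form is symmetric. By Jensen's inequality, it lies in $[0,\theta\|w\|^2_{L^2(\pi)}]$ when $w'=w$.

Thus $I-J$ is invertible, and the implicit function theorem gives $\dot{\mathbf u}=\eta w$ along the segment. It follows that $\frac d{dt}\log\bar q=\bar Ew$. Normalizing $\bar q$ costs a factor $2$ in $\ell_1$, which proves the first inequality in (18).

The second follows from $a_i\le e\,p_i(t)$. The third follows from $p_i(t)\ge t(1-t)|p_i-p_i'|$. ∎

**Lemma 7.** *Let $\Pi$ be a Markov kernel with positive entries that is reversible for $\pi$. Let $(x,x')$ be a stationary step of the chain. Let $0\le h\le b$ have mean $\bar h>0$, and put $\psi=(I-\theta\Pi)^{-1}h$. Then*
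$$\mathbb E|\psi(x)-\psi(x')|\le2\bar h\sqrt{\kappa\log(b/\bar h)}.$$

*Proof.* The Neumann series gives $0<\psi\le\kappa b$ and $\mathbb E\psi=\kappa\bar h$. We also have $\theta(\psi-\Pi\psi)=h-\psi/\kappa$. Multiply this identity by $\log\psi$ and use reversibility and Jensen's inequality:
$$\frac\theta2\,\mathbb E\Big[(\psi(x)-\psi(x'))\log\frac{\psi(x)}{\psi(x')}\Big]=\mathbb E[h\log\psi]-\frac1\kappa\mathbb E[\psi\log\psi]\le\bar h\log\frac b{\bar h}.$$
For $r,s>0$ we have $(r-s)^2\le\frac{r+s}2(r-s)\log(r/s)$. Cauchy–Schwarz and $\theta\ge1/2$ finish the proof. ∎

### B.2 Detailed Proof of Theorem 2

**Part (a).** Let $F^*$ be the objective with penalty $\tau_*$. The entropy term in (1) lies in $[-\varepsilon/4,0]$, so $q(\mathbf p)$ is $\varepsilon/4$-optimal for $F^*$.

If $\tau_*<\tau$, then $\tau_*=1/\varepsilon$. Replacing a marginal $a$ by $p$ raises the optimal transport cost by at most
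$$\tfrac12\|a-p\|_1\le\sqrt{\mathbf{KL}(a\|p)/2}\le\tau_*\mathbf{KL}(a\|p)+\varepsilon/8.$$
Hence $F^*\le F\le F^*+\varepsilon/8$, which proves the accuracy claim.

The initial plans satisfy $X_{ijl}\ge p_{ij}e^{-2/\eta}/n$, while $X^*_{ijl}\le e\,p_{ij}$. The initial divergence is therefore at most $1+2/\eta+\log n\lesssim\kappa$. By Lemma 5 and Lemma 1(a), $\mathcal O(\kappa\log(\kappa/\zeta))$ updates suffice. Each costs $\mathcal O(mn^2)$ operations.

**Part (b).** For $\mathbf v$ with $\sum_iv_i=0$, put $\phi_i=-\eta\log(K_ie^{v_i/\eta})$ and
$$\Lambda(\mathbf p,\mathbf v)=-\frac{\tau_*}m\sum_i\log\langle p_i,e^{-\phi_i/\tau_*}\rangle.$$
Let $\hat a_i$ be the probability vector proportional to $p_ie^{-\phi_i/\tau_*}$. Let $\widehat{\mathbf X}(\mathbf p,\mathbf v)$ have entries $\hat a_{ij}e^{(\phi_{ij}+v_{il}-C_{ijl})/\eta}$. Expanding the logarithms shows that, for $\mathbf X\in\mathcal D_1$,
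$$g_{\mathbf p}(\mathbf X)=\Lambda(\mathbf p,\mathbf v)+\eta\,\mathbf{KL}\big(\mathbf X\|\widehat{\mathbf X}(\mathbf p,\mathbf v)\big)+(\tau_*-\eta)\mathbf{KL}(\mathbf a\|\hat{\mathbf a}).\tag{19}$$
The entries of $\phi_i$ differ by at most $1$, so
$$|\Lambda(\mathbf p,\mathbf v)-\Lambda(\mathbf p',\mathbf v)|\le\tfrac12\tau_*(e^{1/\tau_*}-1)\delta\le\delta,\qquad\|\widehat X_i(\mathbf p,\mathbf v)-\widehat X_i(\mathbf p',\mathbf v)\|_1\le2e\delta.\tag{20}$$
Let $(\mathbf X,\mathbf v)$ and $(\mathbf X',\mathbf v')$ come from fixed points for $\mathbf p$ and $\mathbf p'$. Then $\mathbf X=\widehat{\mathbf X}(\mathbf p,\mathbf v)$ and $\mathbf X'=\widehat{\mathbf X}(\mathbf p',\mathbf v')$. By (19), $\Lambda(\mathbf p',\mathbf v)\le g_{\mathbf p'}(\mathbf X')=\Lambda(\mathbf p',\mathbf v')$. Using (19) again, and then (20),
$$\eta\,\mathbf{KL}\big(\mathbf X\|\widehat{\mathbf X}(\mathbf p,\mathbf v')\big)\le\Lambda(\mathbf p,\mathbf v)-\Lambda(\mathbf p,\mathbf v')\le2\delta.$$
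Lemma 1(a) and (20) now give $\frac1m\sum_i\|X_i-X_i'\|_1\le2\sqrt{\delta/\eta}+2e\delta$. Taking column marginals proves (b).

**Part (c).** For $m=2$, write $\tilde w=(w_1,-w_2)$. Define a Markov kernel $\Pi$ as follows. From $(i,j)$, choose $l$ with probability $X_{ijl}/a_{ij}$, and then choose $(i',j')$ with probability $X_{i'j'l}/(2q_l)$. This kernel is positive and reversible for $\pi$, and (17) becomes
$$\widetilde{Jw}=\theta\,\Pi\tilde w.\tag{21}$$
Thus the vector $w$ of Lemma 6 satisfies $\tilde w=(I-\theta\Pi)^{-1}\tilde h$.

In a stationary step, $l$ has law $q$. Given $l$, the endpoints $x,x'$ are independent and belong to different measures with probability $1/2$. Since $(\bar Ew)_l=\frac12[(E\tilde w)_{1l}-(E\tilde w)_{2l}]$, we obtain
$$\sum_lq_l|(\bar Ew)_l|\le\mathbb E|\tilde w(x)-\tilde w(x')|.$$
Apply Lemma 7 to the positive and negative parts of $\tilde h$, with $b=e^2/(t(1-t))$. Their means are at most $e\delta$, and $s\mapsto s\sqrt{\log(b/s)}$ is increasing on $(0,e]$. By (18),
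$$\Big\|\frac d{dt}q(\mathbf p(t))\Big\|_1\le8e\delta\sqrt{\kappa\log\frac e{\delta\,t(1-t)}}.$$
The path is continuous at its endpoints by (b). Integrating over $t\in(0,1)$ proves (c). ∎

### B.3 Proofs of the Corollaries

**Proof of Corollary 1.** Take an $(\varepsilon/10)$-net of $\mathcal B$ with $n\le(1+10/\varepsilon)^d$ points. Round each input to the net and return $q(\mathbf p)$. Rounding does not increase $\ell_1$ distances.

Rounding either argument of RSOT changes its value by at most $\varepsilon/5$. Indeed, the cost is $2$-Lipschitz in each point, and rounding does not increase KL. Conversely, a density with respect to the rounded measure lifts to a density with respect to the original measure, with the same KL.

We round the inputs, round a competitor, and return to the original inputs. The total error is at most $3\varepsilon/8+3\varepsilon/5\le\varepsilon$. The sensitivity bounds follow from Theorem 2(b) and (c), since $\log n\lesssim d\log(1/\varepsilon)$ and $W_1\le\frac12\|\cdot\|_1\le1$ on $\mathcal B$. Theorem 1 supplies the matching lower bound. ∎

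**Proof of Corollary 2.** The case $m=2$ follows from (21).

For $m=3$, fix $\varepsilon=c$, let $d$ be large, and put $\delta=\exp(-\frac12(d/A)^{1/4})$. Let $\mathcal X$ be the set from the first bound of Theorem 1. Its size $n$ is at most $2^d$ and tends to infinity with $d$.

Suppose that $\|J^r\|_\infty\le K\theta^r$ for all $r$ and all inputs on $\mathcal X$. Then $\|(I-J)^{-1}\|_\infty\le K\kappa$. Since $J$ is self-adjoint on $L^2(\pi)$, the same bound holds for the operator norm on $L^1(\pi)$. By (18),
$$\|q(\mathbf p)-q(\mathbf p')\|_1\le2eK\kappa\delta.$$
The rule $q(\cdot)$ is $\varepsilon$-accurate on $\mathcal X$, so Theorem 1 gives $K\kappa\delta\gtrsim\sqrt\delta/L^2$. Both $\kappa$ and $L$ are $\mathcal O(d)$. Therefore $K\ge\exp(\Omega(d^{1/4}))\ge\exp(\Omega(\log^{1/4}n))$. ∎
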